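# A sharp threshold for estimation in the stochastic wave equation from one window with unknown initial condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A damped stochastic wave equation with known diagonal noise is observed through one window up to time $T$. Its two parameters lie in a compact rectangle, and its initial condition is unknown, with norm at most $R$. On every bounded domain of dimension $d\ge2$, an estimator is constructed which has the uniform rate $T^{-1/2}$ for $\log R\le\gamma T^{d/(d-1)}$, provided that $\gamma$ is smaller than an explicit constant. Under conditions on the counting and separation of the eigenvalues and on the coefficients of the window, it is proved that no estimator is uniformly consistent when $\gamma$ exceeds this constant. These conditions are verified for an explicit window on almost every box.

## 1. Introduction

Ergodicity is a standard source of estimators for stochastic evolution equations (see [13]). Janák [10, 11] applied it to the wave equation

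$$
\frac{\partial^2u}{\partial t^2}=b\Delta u-2a\frac{\partial u}{\partial t}+\dot W_Q\quad\text{in }\mathbb R_+\times D,\qquad u|_{\partial D}=0,\qquad \Big(u,\frac{\partial u}{\partial t}\Big)\Big|_{t=0}=x_0,\tag{1.1}
$$

where $D\subset\mathbb R^d$ is bounded and $W_Q$ is a Wiener process with covariance $Q$. In [11] the solution is seen only through "observation windows", that is, fixed linear functionals. The resulting estimators of $a$ and $b$ are asymptotically normal for each fixed $x_0$.

An observer who sees one functional of the state does not know $x_0$. We ask how far these results can be made uniform over a ball $\|x_0\|\le R$. The estimator of $a$ from [11] keeps its rate exactly when $R=O(T^{1/4})$ (Remark 2.2). Discarding the first part of the trajectory and using exponential stability covers only $\log R=O(T)$.

We show that the true limit lies much further. Let $Q$ be known and diagonal in the eigenbasis of $\Delta$, let $(a,b)\in[a_-,a_+]\times[b_-,b_+]$ and let $d\ge2$. There is an explicit constant $\kappa$, depending only on $d$, $b_-$ and the volume $|D|$, with the following properties.

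- Let $\gamma<\kappa$. For every domain and every nonzero velocity window, both parameters can be estimated at the rate $T^{-1/2}$, uniformly over $\|x_0\|\le\exp(\gamma T^{d/(d-1)})$ (Theorem 3.6).
- Let $\gamma>\kappa$. Suppose that the eigenvalues are simple, polynomially separated and obey Weyl's law with the usual remainder. Suppose also that the window lies in the domain of $\Delta$ and has coefficients bounded below polynomially. Then no estimator of either parameter is uniformly consistent on this ball (Theorem 4.4).

The second set of conditions holds for an explicit window on almost every box. In the plane the necessary and sufficient observation time is then

$$
T\sim\sqrt{\frac{8|D|\log R}{\pi b_-}},\qquad R\to\infty .
$$

It does not depend on the damping or on the noise, and it is much shorter than the mixing time, which has order $\log R$. Some condition on the spectrum is needed for the lower bound (Example 5.3).

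We are not aware of an earlier result of this kind. Other observation schemes for hyperbolic equations are studied in [12, 17, 18, 20], and minimax lower bounds for parabolic equations in [3, 14]. The initial condition is usually zero or assumed to be asymptotically negligible, as in [2, 14, 18].

Several of our tools have a long history. Entire functions vanishing on the spectrum are the basis of the moment method in control theory [4, 8], and related filters serve for state estimation [9]. The completeness argument in Theorem 4.5 is the classical obstruction to steering a membrane by one scalar control [4]. Proposition 4.2 is a quantitative form of Beurling's sampling theorem [5]; see [1, 7] for polynomial analogues. Its weight is a constrained equilibrium potential in the sense of Rakhmanov [16], written as a superposition in the manner of [6].

Section 2 contains the setup and the potential which determines $\kappa$. The estimator is constructed in Section 3, the lower bound is proved in Section 4, and Section 5 gives examples.

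The letter $C$ denotes positive constants which may change from line to line and do not depend on $T$ or $x_0$. Unless indicated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the set on which the functions are defined. We write $\operatorname{sinc}\zeta=\sin\zeta/\zeta$.

## 2. Preliminaries

We use the framework of [11], with an operator $A$ in place of $\Delta$ and an orthonormal basis $\{e_n\}$ of $L^2(D)$. The following is assumed throughout.

**(A1)** $Ae_n=-\alpha_ne_n$ and $Qe_n=\lambda_ne_n$, where $0<\alpha_n\to\infty$, $\lambda_n>0$ and $\sum_n\lambda_n<\infty$.

The state space is $V=\mathrm{Dom}((-A)^{1/2})\times L^2(D)$, with $\|x\|_V^2=\|(-A)^{1/2}x_1\|^2+\|x_2\|^2$. The coordinates of the solution satisfy

$$
du_n=v_n\,dt,\qquad dv_n=-(b\alpha_nu_n+2av_n)\,dt+\sqrt{\lambda_n}\,dB_n\tag{2.1}
$$

with independent Brownian motions $B_n$. Under the invariant measure they are independent centered Gaussian variables with variances $\lambda_n/(4ab\alpha_n)$ and $\lambda_n/(4a)$, see [11]. The parameter $\theta=(a,b)$ lies in a nondegenerate rectangle $\Theta=[a_-,a_+]\times[b_-,b_+]\subset(0,\infty)^2$.

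Fix $0\ne z=\sum z_ne_n\in L^2(D)$ and set $\sigma^2=\langle Qz,z\rangle$. The windows $((-A)^{-1}z,0)$ and $(0,z)$ give the processes

$$
U(t)=\sum_nz_nu_n(t),\qquad Y(t)=\dot U(t)=\sum_nz_nv_n(t).
$$

We study the minimax risk

$$
\mathcal R_T(R)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \|x_0\|_V\le R}\mathbb E_{\theta,x_0}|\hat\theta-\theta|,
$$

where $\hat\theta$ is any measurable function of $(U,Y)$ on $[0,T]$. The estimator of Section 3 uses only $Y$.

Call $\mu>0$ a *visible frequency* if $\|z\|_\mu^2:=\sum_{\alpha_n=\mu^2}z_n^2>0$. Given $\nu\ge2$ and $c>0$, consider the following conditions.

**(A2)** There is a nondecreasing sequence of positive numbers $\mu_j\sim(j/c)^{1/\nu}$ which contains all visible frequencies.

**(A3)** There is an increasing sequence of visible frequencies $\mu_j$ with $\#\{j:\mu_j\le x\}=cx^\nu+O(x^{\nu-1})$ such that, for some $p$ and all large $j$,
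$$\mu_{j+1}-\mu_j\ge j^{-p},\qquad \|z\|_{\mu_j}\ge j^{-p}.$$

**(A4)** $\sum_n\lambda_n\alpha_n^2z_n^2<\infty$.

The upper bound uses (A2), and the lower bound uses (A3) and (A4).

Write $U=m+Z$, where $Z$ corresponds to $x_0=0$ and the *free wave* $m=m_{\theta,x_0}$ corresponds to zero noise. If $\mu$ is visible, every real solution of $\ddot m+2a\dot m+b\mu^2m=0$ is a free wave, with

$$
\|x_0\|_V\le\big(\mu|m(0)|+|\dot m(0)|\big)/\|z\|_\mu.\tag{2.2}
$$

To see this, take both components of $x_0$ proportional to the projection of $z$ on the eigenspace.

If $x_0$ is drawn from the invariant measure independently of the noise, we obtain a stationary process $Y^s=\dot m^s+\dot Z$ with independent summands. Its spectral density is

$$
f_\theta(\omega)=\frac{\omega^2}{2\pi}\,g_\theta(\omega^2),\qquad g_\theta(y)=\sum_n\frac{\lambda_nz_n^2}{(b\alpha_n-y)^2+4a^2y}.
$$

**Lemma 2.1.** *The following bounds hold uniformly in $\theta\in\Theta$.*

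1) *$\|\dot m\|_{L^2(0,\infty)}\le C\|x_0\|_V$. In particular, $\mathbb E\|\dot m^s\|^2\le C$.*

2) *$f_\theta\le C$ and $|\nabla_\theta f_\theta(\omega)|\le C(1+|\omega|)$.*

3) *The covariance operator of $\dot Z$ in $L^2(0,T)$ has norm at most $C$, and $\mathbb E\|\dot Z\|^2\le CT$.*

*Proof.* Without noise, $\frac d{dt}(b\alpha_nu_n^2+v_n^2)=-4av_n^2$, which gives 1). For 2), put $p_n=|b\alpha_n-\omega^2+2ia\omega|$ and use $p_n\ge2a|\omega|$ and $b\alpha_n\le p_n+\omega^2$ in each term. Part 3) holds because the covariance of $\dot Z$ is dominated by that of $Y^s$. ∎

**Remark 2.2.** The estimator of $a$ in [11] is $\bar a_T=\sigma^2T/(4\|Y\|^2)$. By Lemma 2.1,

$$
\|Y\|^2=\frac{\sigma^2T}{4a}+O_{\mathbb P}\big(\sqrt T+\|\dot m\|\big)+\|\dot m\|^2 .
$$

By Lemma 2.1 and (2.2), the supremum of $\|\dot m\|^2$ over $\|x_0\|_V\le R$ has exact order $R^2$. Hence $\sqrt T(\bar a_T-a)$ is uniformly tight on this ball if and only if $R=O(T^{1/4})$.

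We now introduce the constants

$$
q=\frac{\nu}{\nu-1},\qquad \tau=2\nu\int_0^{\pi/2}\sin^{\nu-1}t\,dt,\qquad \kappa(b)=\frac{b^{q/2}}{2q\,(2c\tau)^{q-1}}.
$$

For $w\in\mathbb C$ and $x\in\mathbb R$ define, with the principal square root,

$$
\psi(w)=\tau(\nu-1)\int_0^1\operatorname{Re}\sqrt{t^2-w^2}\;t^{\nu-2}\,dt,\qquad
\rho(x)=\frac{\tau(\nu-1)}{\pi}\int_0^{\min(1,|x|)}\frac{|x|\,t^{\nu-2}}{\sqrt{x^2-t^2}}\,dt .
$$

**Lemma 2.3.** 1) *We have $\psi(0)=\tau/q$ and $\tau|\operatorname{Im}w|\le\psi(w)\le\psi(0)+\tau|\operatorname{Im}w|$. On $\mathbb R$, the function $\psi$ is even, strictly decreasing on $[0,1]$ and zero on $[1,\infty)$.*

2) *We have $\psi(\bar w)=\psi(w)$. In the upper half-plane $\psi$ is harmonic, with a bounded and uniformly continuous gradient, and $\partial_y\psi(x+i0)=\pi\rho(x)$.*

3) *$\rho(x)=\nu|x|^{\nu-1}$ for $|x|\le1$, and $\tau/\pi\le\rho(x)\le\nu$ for $|x|\ge1$.*

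4) *$\psi(w)-\psi(0)=\int_0^\infty\log|1-w^2/y^2|\,\rho(y)\,dy$.*

*Proof.* 1) The identity $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$ gives
$$(\operatorname{Im}w)^2\le(\operatorname{Re}\sqrt{t^2-w^2})^2\le t^2+(\operatorname{Im}w)^2 .$$
The other claims are immediate.

2) In the upper half-plane, $\psi$ is the real part of a holomorphic function with derivative $-\tau(\nu-1)\int_0^1w(t^2-w^2)^{-1/2}t^{\nu-2}dt$. The integrand is bounded by $|w|^{1/2}\big|t-|w|\big|^{-1/2}$, so it is uniformly integrable in $t$. The derivative therefore extends continuously to the real axis and has a limit at infinity. Its boundary values give $\pi\rho$.

3) The first formula follows from Wallis' identity
$$\int_0^{\pi/2}\sin^{\nu-1}t\,dt\int_0^{\pi/2}\sin^{\nu-2}t\,dt=\frac{\pi}{2(\nu-1)}.$$
On $[1,\infty)$ the function $\rho$ decreases to $\tau/\pi$.

4) The substitution $y^2=t^2+r^2$ gives

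$$
\frac1\pi\int_t^\infty\log\Big|1-\frac{w^2}{y^2}\Big|\frac{y\,dy}{\sqrt{y^2-t^2}}=\frac1\pi\int_0^\infty\log\Big|\frac{r^2+t^2-w^2}{r^2+t^2}\Big|\,dr=\operatorname{Re}\sqrt{t^2-w^2}-t .
$$

It remains to integrate against $\tau(\nu-1)t^{\nu-2}dt$. ∎

The constant $\kappa$ enters both bounds through the implication

$$
c\tau\Omega^{\nu-1}=\sqrt b\,T'/2\quad\Longrightarrow\quad c\,\Omega^\nu\psi(0)=\kappa(b)\,T'^{\,q}.\tag{2.3}
$$

## 3. Parameter estimation

In this section we assume (A2) and fix $0<\gamma<\kappa(b_-)$. Choose $\varepsilon\in(0,1/2)$ with $\gamma<(1-2\varepsilon)^q\kappa(b_-)$. The time $T$ is large, and all estimates are uniform in $\Theta$.

For every candidate parameter we construct a filter which almost annihilates its free waves. On the noise, all these filters act like one and the same low-pass filter. The smallest output energy then turns out to be the energy of the filtered noise, up to $O(\log T)$.

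### 3.1. Two low-frequency moments

For $K>0$ define $M(\theta)=\big(\int_{-K}^K\omega^{2l}f_\theta(\omega)\,d\omega\big)_{l=0,1}$.

**Lemma 3.1.** *If $K$ is small enough, then $|\theta-\theta'|\le C|M(\theta)-M(\theta')|$ on $\Theta$.*

*Proof.* With $S_j=\sum_n\lambda_nz_n^2\alpha_n^{-j}$ we have
$$g_\theta(0)=S_2b^{-2},\qquad g_\theta'(0)=2S_3b^{-3}-4a^2S_4b^{-4}.$$
Thus $\theta\mapsto(g_\theta(0),g'_\theta(0))$ has a Lipschitz inverse. Taylor's formula gives, in $C^1(\Theta)$,

$$
\pi\begin{pmatrix}K^{-3}M_0\\K^{-5}M_1\end{pmatrix}=\begin{pmatrix}1/3&1/5\\1/5&1/7\end{pmatrix}\begin{pmatrix}g_\theta(0)\\K^2g'_\theta(0)\end{pmatrix}+O(K^4).
$$

So an invertible linear image of $M$ equals $(g_\theta(0),g_\theta'(0))+O(K^2)$ in $C^1(\Theta)$. Since $\Theta$ is convex, the claim follows. ∎

Fix such a $K$ which also satisfies $16K^2+8a_+K\le b_-\mu_1^2/2$.

### 3.2. The filters

Let $N$ be the largest integer for which $\Omega=(N/c)^{1/\nu}$ satisfies $c\tau\Omega^{\nu-1}\le\sqrt{b_-}(1-2\varepsilon)T/2$. By (2.3),

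$$
N\psi(0)\sim(1-2\varepsilon)^q\kappa(b_-)T^q,\qquad T\asymp\Omega^{\nu-1}=o(N).\tag{3.1}
$$

Define $y(t)$ by $N\int_0^{y(t)}\rho=t$ and put $y_j=y(j)$. Then $y_j=(j/N)^{1/\nu}$ for $j\le N$, and $y'\ge1/(\nu N)$.

Divide $[b_-,b_+]$ into $\lceil T\rceil$ equal intervals, which divides $\Theta$ into *strips*. Let $\bar b$ be the left endpoint of the interval containing $b$. With $w=\zeta/(\sqrt{\bar b}\,\Omega)$, set

$$
G_\theta(\zeta)=P_\theta(\zeta)H(w),\qquad P_\theta(\zeta)=\prod_{j\le N}\Big(1-\frac{\zeta^2-2ia\zeta}{b\mu_j^2}\Big),\qquad H(w)=\prod_{j>N}\Big(1-\frac{w^2}{y_j^2}\Big).
$$

The zeros of $P_\theta$ are the numbers $\zeta_j^\pm=ia\pm\sqrt{b\mu_j^2-a^2}$ with $j\le N$.

**Lemma 3.2.** 1) *$|G_\theta(\zeta)|\le(1+|\zeta|)\exp\big(N\psi(w)-N\psi(0)+o(N)\big)$, uniformly in $\zeta\in\mathbb C$.*

2) *$|G_\theta(\omega)|\le C(1+|\omega|)$ for $\omega\in\mathbb R$.*

3) *$|G_\theta(\zeta)|^{\pm1}\le e^{o(T)}$ for $|\zeta|\le4K$.*

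*Proof.* 1) In the variable $w$, the zeros of $P_\theta$ are $\pm y_j+o(1)$, uniformly in $j\le N$. By (A2) we also have $N^{-1}\sum_{j\le N}\log(\mu_j/\Omega)\to\int_0^1\rho(y)\log y\,dy$. For $\eta>0$, the functions $y\mapsto\log(|w\pm y|+\eta)$ are Lipschitz uniformly in $w$. Hence

$$
\frac1N\log|P_\theta(\zeta)|\le\int_0^1\log\frac{(|w-y|+\eta)(|w+y|+\eta)}{y^2}\,\rho(y)\,dy+o(1).
$$

Since $\rho$ is bounded, the integral tends to $\int_0^1\log|1-w^2/y^2|\rho(y)dy$ as $\eta\to0$, uniformly in $w$.

To estimate $H$, put $\varphi(t)=\log|1-w^2/y(t)^2|$ for $t\ge N$. The function $s\mapsto|1-w^2s|^2$ is convex, so $\varphi$ first decreases and then increases, where either part may be empty. Compare $\varphi(j)$ with $\int_{j-1}^j\varphi$ on the first part and with $\int_j^{j+1}\varphi$ on the second. This bounds $\sum_{j>N}\varphi(j)$ by the integral of $\varphi$ over $[N,\infty)$ with at most one unit interval removed. Moreover,

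$$
\Big|1-\frac{w^2}{y^2}\Big|\ge\frac{\big|y-|w|\big|}{y}\ge\frac{\min\big(1,\big|y-|w|\big|\big)}{2(1+|w|)} .
$$

Since $y'\ge1/(\nu N)$, the integral of $\varphi$ over any unit interval is at least $-\log(CN(1+|w|))$. Thus

$$
\log|H(w)|\le N\int_1^\infty\log|1-w^2/y^2|\,\rho(y)\,dy+\log\big(CN(1+|w|)\big).
$$

Now apply Lemma 2.3, 4).

2) Fix a small $\eta>0$. For $|\omega|\ge\eta\Omega$ the claim follows from 1), because $\psi(0)-\psi(w)$ is bounded away from zero.

For $|\omega|\le\eta\Omega$ we have $|H(w)|\le1$. Put $s=(\omega^2+4a^2)^{1/2}$ and $n=\#\{j:b\mu_j^2\le s^2\}$, so that $n+1\asymp s^\nu$ and $N/(n+1)\ge C^{-1}\eta^{-\nu}$. The $j$-th factor of $P_\theta(\omega)$ has modulus at most $2s^2/(b\mu_j^2)$ if $j\le n$. Its squared modulus is at most $1-\omega^2/(b\mu_j^2)$ if $j>n$. Since $\mu_j\asymp j^{1/\nu}$ and $\nu\ge2$,

$$
\log|P_\theta(\omega)|\le Cs^\nu-C^{-1}\omega^2s^{\nu-2}\log\frac N{n+1}.
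$$

This is bounded above for $|\omega|\le2a$. It is negative for $|\omega|>2a$ if $\eta$ is small.

3) On this disc every factor of $G_\theta$ lies within $1/2$ of $1$. Hence

$$
\big|\log|G_\theta|\big|\le C\sum_{j\le N}\mu_j^{-2}+C\Omega^{-2}\sum_{j>N}y_j^{-2}\le C\Omega^{\nu-2}\log\Omega=o(T).\qquad∎
$$

Let $k=\lfloor\varepsilon KT/4\rfloor$ and define the low-pass function

$$
\Lambda(\zeta)=\int_{-K}^K\operatorname{sinc}^{2k}\Big(\frac{\zeta-y}K\Big)dy\Big/\int_{\mathbb R}\operatorname{sinc}^{2k}\Big(\frac yK\Big)dy .
$$

On $\mathbb R$ we have $0\le\Lambda\le1$, and $\Lambda\to\mathbf 1_{[-K,K]}$ almost everywhere. On $\mathbb C$,

$$
|\Lambda(\zeta)|\le C\sqrt k\;e^{\varepsilon T|\operatorname{Im}\zeta|/2}\min(1,2K/|\zeta|)^{2k}.\tag{3.2}
$$

Let $E_\theta$ be the Taylor polynomial of $1/G_\theta$ at zero of order $k-1$. Cauchy's estimates and Lemma 3.2, 3) give

$$
|E_\theta(\zeta)|\le e^{o(T)}\max\big(1,|\zeta|/(4K)\big)^k.\tag{3.3}
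$$

For $l=0,1$ put $\Lambda_l=(i\zeta)^l\Lambda$ and $F_{\theta,l}=\Lambda_lE_\theta G_\theta$. Let $F$ be any of these functions. It satisfies $F(-\bar\zeta)=\overline{F(\zeta)}$. By (3.2), (3.3) and Lemmas 2.3 and 3.2, it is square integrable on $\mathbb R$ and has exponential type at most $T_0=(1-\varepsilon)T/2$. By the Paley–Wiener theorem, $F(\zeta)=\int_{-T_0}^{T_0}\phi(r)e^{-i\zeta r}dr$ with a real $\phi\in L^2$.

Convolution with $\phi$ maps $L^2(0,T)$ to $L^2(I)$, where $I=[T_0,T-T_0]$ has length $\varepsilon T$. This operator has norm at most $\sup_{\mathbb R}|F|$, and it multiplies $e^{i\zeta t}$ by $F(\zeta)$. Denote by $L_l$ and $L_{\theta,l}$ the operators corresponding to $\Lambda_l$ and $F_{\theta,l}$. Note that $\|L_l\|\le C$.

**Lemma 3.3.** *There is $\delta>0$ such that the following holds.*

1) *$\|L_{\theta,l}-L_l\|\le e^{-\delta T}$.*

2) *$\|L_{\theta,l}\,\dot m_{\theta,x_0}\|\le e^{-\delta T}$ whenever $\|x_0\|_V\le\exp(\gamma T^q)$.*

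3) *On each strip, $L_{\theta,l}$ is an operator-valued polynomial in $(1/b,a/b)$ of degree at most $N+k$.*

*Proof.* 1) For real $\omega$ we have

$$
|E_\theta(\omega)G_\theta(\omega)-1|\le e^{o(T)}(1+|\omega|)\big(|\omega|/(4K)\big)^k .
$$

For $|\omega|\le4K$ this is the Schwarz lemma, since $E_\theta G_\theta-1$ vanishes to order $k$ at zero. For $|\omega|>4K$ it follows from (3.3) and Lemma 3.2, 2). Multiplying by (3.2), we get $\sup_{\mathbb R}|F_{\theta,l}-\Lambda_l|\le e^{o(T)}2^{-k}$.

2) We have $\dot m=\sum z_nv_n$, where $v_n$ solves (2.1) without noise. If $\sqrt{\alpha_n}$ is one of $\mu_1,\dots,\mu_N$, then $L_{\theta,l}v_n=0$, because $F_{\theta,l}$ vanishes at both characteristic roots, counted with multiplicity.

Any other term with $z_n\ne0$ has $\sqrt{\alpha_n}=\mu_j$ for some $j>N$. Then $v_n$ is a combination of $e^{i\zeta_j^\pm t}$ with coefficients bounded by $C(\sqrt{\alpha_n}|u_n(0)|+|v_n(0)|)$. In the variable $w$, the points $\zeta_j^\pm$ lie within $o(1)$ of $\mathbb R\setminus(-1,1)$. As $\psi$ is Lipschitz, $\psi(w)=o(1)$ there. Lemma 3.2, 1) and (3.1)–(3.3) yield
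$$\sup_{j>N}|F_{\theta,l}(\zeta_j^\pm)|\le e^{-N\psi(0)+o(N)}.$$
By the Cauchy–Schwarz inequality, $\|L_{\theta,l}\dot m\|\le\|x_0\|_Ve^{-N\psi(0)+o(N)}$. Now use (3.1) and the choice of $\varepsilon$.

3) On a strip, $\bar b$ is constant and $P_\theta$ has degree $N$ in $(1/b,a/b)$. Each occurrence of these variables in $P_\theta$ carries a factor $\zeta$. So the $j$-th Taylor coefficient of $1/G_\theta$ is a polynomial in them of degree at most $j$. By interpolation, the coefficients of the polynomial $F_{\theta,l}$ are finite linear combinations of its values, so they also define bounded operators. ∎

### 3.3. The estimator and its asymptotic normality

For $l=0,1$ define

$$
\hat M_{T,l}=\frac1{\varepsilon T}\inf_{\vartheta\in\Theta}\|L_{\vartheta,l}Y\|^2,\qquad M_{T,l}(\theta)=\int_{\mathbb R}|\Lambda_l|^2f_\theta\,d\omega .
$$

Let $\hat\theta_T$ be a measurable minimizer of $|\hat M_T-M_T(\theta)|$ over $\Theta$.

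For $\vartheta\ne\theta$, the vector $L_{\vartheta,l}\dot m$ can vary with $\vartheta$ on the scale $\exp(-\gamma T^q)$. A grid in $\Theta$ of this mesh is too large for a union bound. Instead we use the theorem of Warren [19], in the form of Pollack and Roy [15]: *any $s$ real polynomials in two variables of degree at most $n$ realize at most $C(sn)^2$ sign vectors in $\{-1,0,1\}^s$, where $C$ is absolute.*

**Lemma 3.4.** *Let $n\ge2$, and let $v_1,\dots,v_n$ be polynomials of degree at most $n$ on $\mathbb R^2$ with values in a real Hilbert space. Let $\Xi$ be a centered Gaussian vector whose covariance has norm at most $1$. Then*

$$
\mathbb E\sup_{j,\ x:\,v_j(x)\ne0}\Big\langle\frac{v_j(x)}{\|v_j(x)\|},\Xi\Big\rangle^2\le C\log n .
$$

*Proof.* All coefficients lie in a subspace with an orthonormal basis $h_1,\dots,h_{n'}$, where $n'\le n(n+1)^2$. Let $\Pi$ be the projection on it. For each $j$ consider the polynomials

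$$
\langle v_j,h_i\rangle,\qquad\langle v_j,h_i\rangle^2-(r/n')^2\|v_j\|^2,\qquad1\le i,r\le n'.
$$

At two points with the same sign vector, the unit vectors $v_j/\|v_j\|$ differ by at most $1/n'$ in each coordinate. So all the unit vectors in question have an $n'^{-1/2}$-net of cardinality at most $n^C$. The maximum of $\langle\cdot,\Xi\rangle^2$ over the net has expectation at most $C\log n$. The squared error of passing to the net is at most $\|\Pi\Xi\|^2/n'$, whose expectation is at most $1$. ∎

**Lemma 3.5.** *If $\|x_0\|_V\le\exp(\gamma T^q)$, then $\mathbb E_{\theta,x_0}\big|\varepsilon T\hat M_{T,l}-\|L_lY^s\|^2\big|\le C\log T$.*

*Proof.* Put $\Xi=L_l\dot Z$ and $v(\vartheta)=L_{\vartheta,l}\dot m_{\theta,x_0}$. The function $v$ is deterministic. Let $\Xi^*$ be the supremum of $|\langle v(\vartheta),\Xi\rangle|/\|v(\vartheta)\|$ over $\Theta$, with $0/0=0$. Lemmas 2.1, 3.3 and 3.4 give $\mathbb E(\Xi^*)^2\le C\log T$. Furthermore,

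$$
\|\Xi\|^2-(\Xi^*)^2\le\inf_{\vartheta}\|\Xi+v(\vartheta)\|^2\le(\|\Xi\|+e^{-\delta T})^2 .
$$

The first inequality follows by projecting orthogonally to $v(\vartheta)$, and the second by taking $\vartheta=\theta$. Since $\|L_{\vartheta,l}Y-\Xi-v(\vartheta)\|\le e^{-\delta T}\|\dot Z\|$ for all $\vartheta$, we obtain

$$
\big|\varepsilon T\hat M_{T,l}-\|\Xi\|^2\big|\le(\Xi^*)^2+Ce^{-\delta T}(1+\|\dot Z\|^2).
$$

Finally, $\|L_lY^s\|^2-\|\Xi\|^2=2\langle\Xi,L_l\dot m^s\rangle+\|L_l\dot m^s\|^2$ has bounded first absolute moment, by Lemma 2.1 and independence. ∎

**Theorem 3.6.** *Assume (A1) and (A2), and let $0<\gamma<\kappa(b_-)$.*

1) *For all large $T$,*

$$
\sup_{\theta\in\Theta,\ \|x_0\|_V\le\exp(\gamma T^q)}\mathbb E_{\theta,x_0}|\hat\theta_T-\theta|\le CT^{-1/2}.
$$

2) *Let $\theta$ be an interior point of $\Theta$, and let $x_0=x_0(T)$ be arbitrary points of these balls. Then $\sqrt T(\hat\theta_T-\theta)$ converges in law to*

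$$
N\big(0,\ \varepsilon^{-1}M'(\theta)^{-1}\Sigma\,M'(\theta)^{-\top}\big),\qquad \Sigma_{ll'}=4\pi\int_{-K}^K\omega^{2l+2l'}f_\theta(\omega)^2\,d\omega .
$$

*Proof.* By (3.2) and Lemma 2.1, 2), $M_T\to M$ in $C^1(\Theta)$. So Lemma 3.1 holds for $M_T$, with a constant independent of large $T$.

The variables $\|L_lY^s\|^2$ have means $\varepsilon TM_{T,l}(\theta)$ and covariances

$$
2\int_{\mathbb R}(\varepsilon T-|t|)_+\,r_{ll'}(t)^2\,dt,\qquad r_{ll'}(t)=\int_{\mathbb R} e^{i\omega t}\Lambda_l\overline{\Lambda_{l'}}f_\theta\,d\omega .
$$

By Plancherel's theorem, the functions $r_{ll'}$ are uniformly bounded in $L^2(\mathbb R)$ and converge there. Hence the covariances are $O(T)$ uniformly in $\theta$, and they equal $\varepsilon T\Sigma_{ll'}+o(T)$. With Lemma 3.5 this gives $\mathbb E|\hat M_T-M_T(\theta)|\le CT^{-1/2}$. Part 1) follows from

$$
|\hat\theta_T-\theta|\le C|M_T(\hat\theta_T)-M_T(\theta)|\le2C|\hat M_T-M_T(\theta)| .
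$$

Any fixed linear combination of the two variables $\|L_lY^s\|^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are bounded uniformly in $T$, because $f_\theta$ and $\|L_l\|$ are bounded. By Lindeberg's theorem and Lemma 3.5, $\sqrt T(\hat M_T-M_T(\theta))$ converges in law to $N(0,\Sigma/\varepsilon)$.

For interior $\theta$, the set $M_T(\Theta)$ contains a disc of fixed radius about $M_T(\theta)$. Thus $M_T(\hat\theta_T)=\hat M_T$ with probability tending to one, and the delta method gives 2). ∎

## 4. The lower bound

### 4.1. Approximation by free waves

We show that above the threshold a free wave can imitate any undamped oscillation of frequency at most $T^4$ on the whole interval $[0,T]$. We start with a version of Jensen's inequality for approximate zeros.

**Lemma 4.1.** *Let $h$ be holomorphic in the unit disc with $|h|\le1$. Let $w_1,\dots,w_J\in(-1,1)$ have mutual distances at least $\delta\in(0,1]$. Then*

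$$
|h(0)|\le\prod_j|w_j|+J(2/\delta)^J\max_j|h(w_j)| .
$$

*Proof.* We may assume that all $w_j\ne0$. Let $\mathcal B$ be the Blaschke product with these zeros. Integrate $\mathcal B(0)h(w)/(w\mathcal B(w))$ over circles whose radii tend to $1$. The claim follows from the residue theorem, since $|\mathcal B(0)/w_j|\le1$ and $|\mathcal B'(w_j)|\ge(\delta/2)^{J-1}$. ∎

**Proposition 4.2.** *Assume (A3), fix $\theta$ and let $\gamma>\kappa(b)$. For all large $T$ and every $\omega\in[0,T^4]$ there is $x\in V$ such that*

$$
\|x\|_V\le\exp(\gamma T^q),\qquad\|m_{\theta,x}-\cos(\omega\,\cdot)\|_{C^2[0,T]}\le e^{-T}.
$$

*Proof.* For $b\mu_j^2>a^2$, call the real numbers $\pm\sqrt{b\mu_j^2-a^2}$ *nodes*. Let $\mathcal L$ be a functional of norm at most $1$ on the complex space $C^2[0,T]$. The entire function $F(\zeta)=e^{-i\zeta T/2}\mathcal L(e^{(-a+i\zeta)\cdot})$ satisfies

$$
|F(\zeta)|\le C(1+|\zeta|)^2e^{T|\operatorname{Im}\zeta|/2}.
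$$

Let $F^*$ be the maximum of $|F|$ over the nodes in $[-2T^7,2T^7]$. We will bound $F(\omega-ia)$ in terms of $F^*$, uniformly in $\mathcal L$ and $\omega$.

*Step 1: the weight.* Choose $\varepsilon>0$ with $(1+4\varepsilon)^q\kappa(b)<\gamma$. Define $\Omega$ by (2.3) with $T'=(1+4\varepsilon)T$, and put

$$
\Psi(\zeta)=c\,\Omega^\nu\psi\Big(\frac{\zeta}{\sqrt b\,\Omega}\Big)-\varepsilon T|\operatorname{Im}\zeta|,\qquad\tilde F(\zeta)=F(\zeta)\operatorname{sinc}^{\lceil T^3\rceil}(\zeta/T^6).
$$

By Lemma 2.3,

$$
(\tfrac12+\varepsilon)T|\operatorname{Im}\zeta|\le\Psi(\zeta)\le\kappa(b)T'^{\,q}+CT|\operatorname{Im}\zeta|.\tag{4.1}
$$

The function $\log|\tilde F|-\Psi$ is subharmonic and bounded above in both half-planes, and it tends to $-\infty$ along $\mathbb R$. By the Phragmén–Lindelöf principle, $M_*=\sup_{\mathbb C}|\tilde F|e^{-\Psi}$ is attained at a real point $x_*$. We claim that

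$$
M_*\le e^{-T^3}+e^{CT\log T}F^*.\tag{4.2}
$$

If $|x_*|\ge T^7$, the sinc factor gives $M_*\le e^{-T^3}$. So assume that $|x_*|<T^7$ and $M_*>0$.

*Step 2: the nodes near $x_*$.* Put

$$
\varrho=c\nu b^{-\nu/2}\min(|x_*|,\sqrt b\,\Omega)^{\nu-1}.
$$

Lemma 2.3 gives $\partial_y\Psi(x_*+i0)\le\pi\varrho-\varepsilon T$.

Let $\mathcal N(t)$ be the number of nodes at distance less than $t$ from $x_*$. There is $C_0$ such that $\varrho\le C_0T$ and, for every fixed $r>1$ and all large $T$,

$$
\mathcal N(t)\ge2t\varrho-C_0T,\qquad0<t\le r.\tag{4.3}
$$

Indeed, the number of nodes in $(0,x]$ is $cb^{-\nu/2}x^\nu+O(1+x^{\nu-1})$. By convexity of $|x|^{\nu-1}$,

$$
\mathcal N(t)\ge2t\,c\nu b^{-\nu/2}|x_*|^{\nu-1}-C(|x_*|+r)^{\nu-1},
$$

with $C$ independent of $r$. This gives (4.3) if $|x_*|\le\sqrt b\,\Omega$. Otherwise it gives $\mathcal N(t)\ge c\nu b^{-\nu/2}|x_*|^{\nu-1}(2t-C)$. Since $\mathcal N\ge0$, we get $\mathcal N(t)\ge\varrho(2t-C)$, and (4.3) follows again.

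Fix $r$ so large that

$$
2r\varepsilon/\pi>C_0(2+\log r)+1.\tag{4.4}
$$

Let $x_*+rw_1,\dots,x_*+rw_J$ be the $J=\min(\mathcal N(r),\lceil2r\varrho\rceil)$ nodes nearest to $x_*$. Then $J\le CT$, and by (A3) the $w_j$ have mutual distances at least $T^{-C}$. Using (4.3) on $[1,r]$, we obtain

$$
-\log\prod_j|w_j|=\int_0^r\min(\mathcal N(t),J)\frac{dt}t\ge2r\varrho-C_0T(2+\log r).\tag{4.5}
$$

*Step 3: proof of (4.2).* Let $\Phi$ be the outer function in the unit disc with $|\Phi(w)|=e^{\Psi(x_*+rw)}$ for $|w|=1$. Since $\Psi\ge0$, we have $|\Phi|\ge1$. The function

$$
h(w)=\frac{\tilde F(x_*+rw)}{M_*\Phi(w)}
$$

satisfies $|h|\le1$ and $|h(w_j)|\le F^*/M_*$.

By Lemma 2.3, 2), the gradient of $\Psi$ varies by $o(T)$ on the upper half-disc of radius $r$ about $x_*$, uniformly in $x_*$. Averaging over the circle gives

$$
\log|\Phi(0)|=\Psi(x_*)+\frac{2r}{\pi}\,\partial_y\Psi(x_*+i0)+o(T).
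$$

Hence

$$
|h(0)|\ge\exp\big(-2r\varrho+2r\varepsilon T/\pi-o(T)\big).
$$

By (4.4) and (4.5), $|h(0)|\ge2\prod_j|w_j|$ for large $T$. In particular $J\ge1$. Lemma 4.1 now yields
$$e^{-CT}\le|h(0)|/2\le e^{CT\log T}F^*/M_*,$$
which proves (4.2).

*Step 4: duality.* At $\zeta=\omega-ia$ the sinc factor tends to $1$, uniformly in $\omega\le T^4$. Since $q\le2$, (4.1) and (4.2) imply

$$
|\mathcal L(e^{i\omega\cdot})|=e^{aT/2}|F(\omega-ia)|\le e^{-T}+R'F^*,\qquad R'=\exp\big(\kappa(b)T'^{\,q}+CT\log T\big).
$$

Consider the sums $\sum_\zeta c_\zeta e^{(-a+i\zeta)t}$ over the nodes $|\zeta|\le2T^7$ with $\sum_\zeta|c_\zeta|\le R'$. They form a compact, absolutely convex set, on which the maximum of $|\mathcal L|$ is $R'F^*$. By the Hahn–Banach theorem, one of them lies within $e^{-T}$ of $e^{i\omega t}$ in $C^2[0,T]$. By (2.2) and (A3), its real part is a free wave with $\|x\|_V\le T^CR'\le\exp(\gamma T^q)$. ∎

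### 4.2. Masking the parameters

Let $T\ge1$ and consider the orthonormal basis

$$
\varphi_j(t)=\sqrt{2/T}\cos(\omega_jt),\qquad\omega_j=(j-\tfrac12)\pi/T,\qquad j\in\mathbb N,
$$

of $L^2(0,T)$. Let $\chi_j$ be independent standard normal variables, independent of the noise. Let $W=\sigma^{-1}\sum_nz_n\sqrt{\lambda_n}B_n$, which is a Brownian motion. For $s>0$ and $J\in\mathbb N$, denote by $\mathbb P_*$ the law of the pair $(U,Y)$ given by

$$
U(0)=Y(0)=0,\qquad dU=Y\,dt,\qquad dY=s\sum_{j\le J}\chi_j\varphi_j\,dt+\sigma\,dW .
$$

This law does not depend on $\theta$.

**Lemma 4.3.** *Assume (A4). Suppose that the free waves $m_j=m_{\theta,x^j}$, $j\le J$, satisfy*

$$
m_j(0)=\dot m_j(0)=0,\qquad\|\ddot m_j-\varphi_j\|\le\delta .\tag{4.6}
$$

*If $x_0=s\sum_{j\le J}\chi_jx^j$, then the total variation distance between the law of $(U,Y)$ and $\mathbb P_*$ is at most*

$$
C\big(T/s^2+T^3/J+s^2J\delta^2\big)^{1/2}.
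$$

*Proof.* Let $u_n,v_n$ solve (2.1) with zero initial condition, and put $\beta=-2a\dot Z-b\sum_n\alpha_nz_nu_n$. Then

$$
d\dot Z=\beta\,dt+\sigma\,dW,\qquad d\beta=-\Big(2a\beta+b\sum_n\alpha_nz_nv_n\Big)dt-2a\sigma\,dW .
$$

The modes are independent, and their variances are at most the stationary ones. By (A4), $\beta$ and its drift therefore have bounded second moments. Thus $\mathbb E\|\beta\|^2\le CT$, and integration by parts gives

$$
\mathbb E\langle\beta,\varphi_j\rangle^2\le CT/\omega_j^2\le CT^3/j^2 .
$$

Under both laws $U(0)=Y(0)=0$, so the observation is determined by the coordinates $\int_0^T\varphi_j\,dY$. Divide the $j$-th coordinate by $\sigma_j=(\sigma^2+s^2\mathbf 1_{j\le J})^{1/2}$. Under $\mathbb P_*$ the resulting variables are independent standard normal. In the model they equal $\Xi_j+r_j$, where the $\Xi_j$ are independent standard normal and

$$
r_j=\sigma_j^{-1}\Big\langle\beta+s\sum_{i\le J}\chi_i(\ddot m_i-\varphi_i),\ \varphi_j\Big\rangle .
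$$

All these variables are jointly Gaussian and centered, and

$$
\eta^2:=\sum_j\mathbb Er_j^2\le C\big(T/s^2+T^3/J+s^2J\delta^2\big).
$$

Bessel's inequality gives $\sum_i(\mathbb E\,\Xi_ir_j)^2\le\mathbb Er_j^2$. So the covariance matrix of $(\Xi_j+r_j)_{j\le n}$ differs from the identity by at most $2\eta+\eta^2$ in Hilbert–Schmidt norm.

We may assume $\eta\le1/5$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the Kullback–Leibler divergence from the standard normal law is at most $(2\eta+\eta^2)^2/2$. Apply Pinsker's inequality and let $n\to\infty$. ∎

To obtain (4.6), it is enough to approximate cosines. Suppose that a free wave lies within $\delta'$ of the function

$$
\sqrt{2/T}\,(1-\cos\omega_jt)/\omega_j^2\tag{4.7}
$$

in $C^2[0,T]$. Subtract from it the free wave of one fixed visible frequency which has the same value and derivative at zero. By (2.2), this changes the initial condition by at most $C\delta'$. The result satisfies (4.6) with $\delta=C\sqrt T\,\delta'$.

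We can now state the main result.

**Theorem 4.4.** *Assume (A1), (A3) and (A4), and let $T^{-q}\log R_T\to\gamma$.*

1) *There are laws $\mathbb P_{*,T}$ with the following property. For every $\theta$ with $\kappa(b)<\gamma$ there is a random initial condition, independent of the noise and satisfying $\|x_0\|_V\le R_T$, for which the law of $(U,Y)$ on $[0,T]$ is within $o(1)$ of $\mathbb P_{*,T}$ in total variation.*

2) *If $\gamma>\kappa(b_-)$, then neither $a$ nor $b$ has a uniformly consistent estimator, and $\liminf\mathcal R_T(R_T)\ge(a_+-a_-)/2$. If $\gamma>\kappa(b_+)$, then $\mathcal R_T(R_T)\to\frac12\operatorname{diam}\Theta$, which is the risk of the best constant estimator.*

3) *If (A2) also holds with the same $c$ and $\nu$, the threshold is sharp: $\mathcal R_T(R_T)=O(T^{-1/2})$ for $\gamma<\kappa(b_-)$.*

*Proof.* 1) Take $s=T$, $J=\lceil T^4\rceil$ and $\gamma'\in(\kappa(b),\gamma)$. For large $T$ and $j\le J$ we have $\pi/(2T)\le\omega_j\le T^4$. Apply Proposition 4.2 with $\gamma'$ to the frequencies $0$ and $\omega_j$ to approximate (4.7). We obtain (4.6) with $\delta=e^{-T/2}$ and $\|x^j\|_V\le CT^2\exp(\gamma'T^q)$.

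The distance in Lemma 4.3 is then $O(T^{-1/2})$. Moreover,
$$\mathbb E\|x_0\|_V^2\le CT^{10}\exp(2\gamma'T^q)=o(R_T^2).$$
So conditioning on $\|x_0\|_V\le R_T$ changes the law by $o(1)$.

2) We may restrict attention to estimators with values in $\Theta$. Let $\theta,\theta'$ be two points covered by 1). The sum of the two risks, averaged over the corresponding initial conditions, is at least

$$
\mathbb E_{*,T}\big(|\hat\theta-\theta|+|\hat\theta-\theta'|\big)-o(1)\ge|\theta-\theta'|-o(1).
$$

The same holds for each coordinate separately. If $\gamma>\kappa(b_-)$, take $\theta=(a_-,b_-)$ and $\theta'=(a_+,b')$ with $b'>b_-$ close to $b_-$. If $\gamma>\kappa(b_+)$, take $b'=b_+$. In that case the center of $\Theta$ attains the bound.

3) This follows from Theorem 3.6. ∎

If no bound on $x_0$ is given, no separation of the frequencies is needed.

**Theorem 4.5.** *Assume (A1) and (A4). Let $n(x)$ be the number of distinct visible frequencies in $(0,x]$, and suppose that $\limsup_{x\to\infty}n(x)/x=\infty$. Then $\mathcal R_T(\infty)=\frac12\operatorname{diam}\Theta$ for every $T\ge1$.*

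*Proof.* Let $\mathcal L$ be a functional on $C^2[0,T]$ which annihilates all free waves of single frequencies. Define $F$ as in Proposition 4.2. It has exponential type and vanishes at $\sqrt{b\mu^2-a^2}$ for all large visible $\mu$. By Jensen's formula, $F\equiv0$. Differentiation in $\zeta$ shows that $\mathcal L$ annihilates all polynomials, so $\mathcal L=0$.

Hence finite sums of such waves are dense in $C^2[0,T]$, and (4.6) can be achieved for all $\theta$, $J$ and $\delta$. In Lemma 4.3 take $s$ and $J$ large, and then $\delta$ small. Conclude as in the previous proof, using two opposite corners of $\Theta$. ∎

**Remark 4.6.** We make no claim at $\gamma=\kappa(b_-)$, and no claim that the rate or the variance in Theorem 3.6 is optimal. The lower bounds concern position and velocity windows with one common profile $z$. They do not cover several windows with unrelated profiles.

## 5. Examples

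In this section $A$ is the Dirichlet Laplacian and $Q$ is any operator satisfying (A1).

**Example 5.1 (arbitrary domains).** Let $D$ be a bounded domain with $d\ge2$, and let $B_d$ be the unit ball. By Weyl's law, (A2) holds for every $z\ne0$ with

$$
\nu=d,\qquad c=(2\pi)^{-d}|B_d|\,|D| .\tag{5.1}
$$

So Theorem 3.6 applies with $q=d/(d-1)$. In particular,

$$
\kappa(b)=\frac{\pi b}{8|D|}\quad(d=2),\qquad\kappa(b)=\frac13\sqrt{\frac{2\pi}{|D|}}\;b^{3/4}\quad(d=3).
$$

If the eigenvalues have bounded multiplicities and $z\in\mathrm{Dom}(A)$ has no vanishing coefficient, Theorem 4.5 applies as well.

**Example 5.2 (boxes).** Let $d\ge2$, $D=\prod_{i=1}^d(0,\ell_i)$ and

$$
z(\xi)=\prod_{i=1}^d\Big(\frac{\xi_i}{\ell_i}-\frac{\xi_i^3}{\ell_i^3}\Big).
$$

The eigenvalues are $\pi^2\sum_in_i^2\ell_i^{-2}$ for $n\in\mathbb N^d$. The coefficients of $z$ have modulus $\mathrm{const}\cdot\prod_in_i^{-3}$. This gives (A4) and the lower bound on the coefficients in (A3). Counting lattice points gives the asymptotics in (A3), with the constants (5.1).

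The eigenvalues are simple and polynomially separated whenever

$$
\Big|\sum_ik_i\ell_i^{-2}\Big|\ge C^{-1}|k|^{-d},\qquad0\ne k\in\mathbb Z^d .
$$

By the Borel–Cantelli lemma, this holds for almost all side lengths. It also holds for $\ell_i^{-2}=2^{(i-1)/d}$. In that case the sum is a nonzero algebraic integer of $\mathbb Q(2^{1/d})$, so its norm has modulus at least $1$, while its conjugates are $O(|k|)$.

For these boxes all three parts of Theorem 4.4 apply. The critical observation time is

$$
T\sim\big(\log R/\kappa(b_-)\big)^{1-1/d}.
$$

Such boxes can be dilated to any volume. Hence neither the exponent nor the constant in Example 5.1 can be improved in the class of domains of a given dimension and volume.

**Example 5.3 (the cube).** For $D=(0,1)^d$ all frequencies belong to $\{\pi\sqrt j:j\in\mathbb N\}$. So (A2) holds with $\nu=2$ and $c=\pi^{-2}$. By Theorem 3.6, the rate $T^{-1/2}$ is attained for $\log R\le\gamma T^2$ whenever $\gamma<\pi^2b_-/32$. For $d\ge3$ this is far beyond the threshold of Example 5.2, although the cube is a limit of those boxes. The lower bound therefore cannot be deduced from Weyl's law alone.
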